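# THE PRICE OF CAUSALITY IN RESILIENT ESTIMATION UNDER SENSOR ATTACKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Monitoring systems in the Internet of Things (IoT) must report changing quantities in real time, before it is clear which devices are lying. This paper determines how much accuracy that requirement can cost. A team of $N$ sensors observes an arbitrarily varying parameter. An attacker controls a fixed set of $S<N/2$ sensors, and the noise trajectories of the others obey a known empirical covariance bound. An estimator's cost is its total squared deviation from an oracle that knows the attacked set. The *price of causality* is the ratio of the minimax costs of real-time and batch estimation.

When every sensor measures the whole parameter, the price is always below 2, and it tends to 2 as $S\to\infty$ and $S/N\to0$. The upper bound comes from a recursive estimator that solves one convex program per step. When the sensors make different linear measurements, no constant bound exists. Under $2S$-sparse observability the price is at most $2\ln\binom NS$, and for $N\ge(2S)^{18}$ some measurement matrices force a price of order $S\ln N$. Both lower bounds use nonstationary noise. If the covariance bound holds on each of many time windows, the price is paid only once.

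**Index Terms**— Resilient estimation, Sensor attacks, Real-time tracking, Minimax bounds

## 1. INTRODUCTION

City-scale IoT systems track quantities that do not stay still, such as ozone concentrations and traffic densities. Their reports drive immediate decisions, so an estimate cannot be withdrawn when later data expose a compromised device. An analyst who examines the full record afterward does not face this difficulty. She can discount a device for the entire period on the strength of a lie told at the very end.

Chen, Kar, and Moura [1] give a recursive estimator that is strongly consistent under finite-covariance noise when fewer than half of the sensors are attacked. It avoids any search over subsets of sensors. Their parameter is static, and they offer this as a short-window approximation of the changing parameters met in practice. For a changing parameter, every estimate counts, and the basic question becomes: *how much more damage can an attacker do to a recursive estimator than to one with hindsight?*

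We answer this question for a fixed attacked minority and a known bound on the empirical covariance of the honest noise trajectories. With the homogeneous sensors of [1], the worst-case loss is exactly a factor of two in squared error. A recursive estimator with two $N\times N$ matrices of memory stays below this factor for every minority, horizon, and dimension. No causal estimator does asymptotically better when the attacked sensors are many but form a small fraction. With heterogeneous sensors, the worst-case factor is of order $S\ln N$, provided $N\ge(2S)^{18}$. It is unbounded even for a single attacked sensor, so batch guarantees need not carry over to real time.

References [2, 3] extend the approach of [1] to heterogeneous measurements of a static field. References [4, 5, 6] treat states with known linear dynamics, whereas we assume no dynamics. The closest work is by Kane, Diakonikolas, Xiao, and Liu [7], who study homogeneous sensors with a small attacked fraction $\epsilon$. Under bounded covariance they obtain total squared error $O(\epsilon\log^2T)$ over $T$ steps, against $O(\epsilon)$ with hindsight. They remove the logarithm for certain distributions that are independent over time, using inefficient algorithms, and ask whether it is necessary in general. We show that, under an empirical covariance bound, the gap does not grow with $T$ but does not vanish either, and we find its sharp size.

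For batch estimation, [8] attains the optimal order $\epsilon/(1-2\epsilon)$ in polynomial time. Reference [9] uses the empirical covariance criterion adopted here, and the ratio $S/(N-2S)$ appears as a lower bound for robust aggregation in [10]. Reference [11] shows that converting offline to online estimation over an abstract finite class costs the logarithm of the class size. Our heterogeneous upper bound is of that type. The new point there is that linear measurements with sparse attacks can incur the full cost.

Several ideas come from elsewhere. The gain rule adapts worst-case certainty equivalence from $H^\infty$ control [12], and it runs on a low-degree relative of the relaxations in [13, 8]. The homogeneous attack is inspired by stochastic localization [14]. A factor of two between filtering and smoothing also arises in Gaussian channels [15]. The heterogeneous attack uses a real analogue of locally dense codes [16], in the spirit of [17].

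Section 2 states the model and defines the price of causality. Section 3 gives the estimator and the main results, and Section 4 proves them. Section 5 evaluates the bounds, and Section 6 concludes.

## 2. BACKGROUND

Sensor $n\in\{1,\dots,N\}$ sends the stream

$$y_n(t)=H_n\theta_t^*+w_n(t)+a_n(t),\qquad t=1,2,\dots \tag{1}$$

to a fusion center (FC). The sequence $\theta_t^*\in\mathbb R^M$ is arbitrary, $w_n(t)$ is noise, and $a_n(t)$ is the attack. Fix $1\le S<N/2$ and put $m=N-S$. There is an unknown set $\mathcal N$ of $m$ honest sensors with $a_n(t)=0$ for all $t$. The other streams are arbitrary.

We consider two kinds of network. In a *homogeneous* network, $H_n=I_M$, as in [1]. In a *heterogeneous* network, each $H_n$ is a row vector, and any $N-2S$ of these rows span $\mathbb R^M$. This is the usual $2S$-sparse observability condition. Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix.

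For a set $\mathcal B$ of $m$ sensors, define the least-squares estimate

$$\theta_t^{\mathcal B}=\Big(\sum_{n\in\mathcal B}H_n^\top H_n\Big)^{-1}\sum_{n\in\mathcal B}H_n^\top y_n(t). \tag{2}$$

Let $E_t^{\mathcal B}$ be the matrix whose row $n\in\mathcal B$ lists the residuals $y_n(\tau)-H_n\theta^{\mathcal B}_\tau$ for $\tau\le t$. Given $\sigma>0$, call $\mathcal B$ *plausible at time $t$* if

$$\|E_t^{\mathcal B}\|^2\le m\sigma^2. \tag{3}$$

A set that is plausible at time $t$ is plausible at all earlier times. In a homogeneous network, (3) says that the trajectories in $\mathcal B$ have empirical covariance at most $\sigma^2I$.

Our noise assumption is that $\mathcal N$ is plausible. Let $W$ have the honest noise trajectories as rows. Since $E_t^{\mathcal N}$ is an orthogonal projection of $W$, it suffices that $\|W\|^2\le m\sigma^2$. No independence over time is required.

The FC knows $S$, $\sigma$, and the $H_n$. The *cost* of its estimates $x_1,\dots,x_T$ is their deviation from the oracle estimate,

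$$\sum_{t=1}^T\|x_t-\theta_t^{\mathcal N}\|^2. \tag{4}$$

For randomized estimators we take the expectation. The worst case is over all horizons $T$, all data, and all sets $\mathcal N$ plausible at time $T$.

Let $\sigma^2V_{\rm b}$ be the minimax cost of *batch* estimators, which see all the data. Let $\sigma^2V_{\rm c}$ be the minimax cost of *causal* estimators, for which $x_t$ uses only data up to time $t$. By scaling, $V_{\rm b}$ and $V_{\rm c}$ do not depend on $\sigma$. The *price of causality* is

$$\rho=V_{\rm c}/V_{\rm b}\ge1.$$

The best batch estimate is the center of the smallest ball containing the trajectories $\theta^{\mathcal B}$ of all plausible sets. Thus $\sigma^2V_{\rm b}$ is the supremum of the squared radii of these balls.

We have $V_{\rm b}>0$. Indeed, all sets are plausible for small data, and the linear maps (2) cannot all coincide because each sensor is ignored by one of them.

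We also have $V_{\rm b}<\infty$. Theorem 2 covers homogeneous networks. In a heterogeneous network, let $\mathcal B,\mathcal B'$ be plausible, and let $H_{\mathcal D}$ stack the rows in $\mathcal D=\mathcal B\cap\mathcal B'$. The matrix with columns $H_{\mathcal D}(\theta_t^{\mathcal B}-\theta_t^{\mathcal B'})$ is a difference of two residual submatrices, so

$$\sum_t\|\theta_t^{\mathcal B}-\theta_t^{\mathcal B'}\|^2\le4m\sigma^2\operatorname{tr}\big[(H_{\mathcal D}^\top H_{\mathcal D})^{-1}\big]. \tag{5}$$

## 3. RESILIENT RECURSIVE TRACKING

### 3.1. Estimation Algorithm

Consider a homogeneous network. Represent a set $\mathcal B$ by the matrix $X^{\mathcal B}=\mathbf 1_{\mathcal B}\mathbf 1_{\mathcal B}^\top/m^2$. All such matrices lie in the compact convex set

$$\mathcal X_0=\{X\succeq0:\ \mathbf 1^\top X\mathbf 1=1,\ \ (X\mathbf 1)_n=mX_{nn}\text{ for all }n\}. \tag{6}$$

For $X\in\mathcal X_0$, the vector $p=X\mathbf 1$ is a probability vector. Put

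$$D(p)=\sum_np_n\ln(Np_n)\ge0,\qquad \lambda=\sigma^2\frac{N-S}{N-2S}.$$

The FC stores two $N\times N$ matrices, initially $G_0=R_0=0$, and performs three steps at each time.

1. **Consistency Update:** Set $G_t=G_{t-1}+[\,y_n(t)^\top y_k(t)\,]_{n,k}$, and let $\mathcal X_t$ consist of the $X\in\mathcal X_0$ with

$$G_t^{1/2}\big(\operatorname{Diag}(X\mathbf 1)-X\big)G_t^{1/2}\preceq\sigma^2I. \tag{7}$$

2. **Gain Calculation:** Writing $p=X\mathbf 1$, choose

$$X_t\in\arg\max_{X\in\mathcal X_t}\ \big\{p^\top R_{t-1}p-2\lambda D(p)\big\},\qquad p(t)=X_t\mathbf 1. \tag{8}$$

3. **Estimate Update:** Set

$$x_t=\sum_np_n(t)y_n(t),\qquad R_t=R_{t-1}+\big[(y_n(t)-x_t)^\top(y_k(t)-x_t)\big]_{n,k}. \tag{9}$$

The quantity $p^\top R_{t-1}p$ is the cost already incurred if $p$ describes the honest set. Hence (8) leans toward those explanations of the data under which the FC has so far been *most wrong*. This quadratic term is convex, but we will show that the full objective is concave on $\mathcal X_t$. Step 2 is therefore a convex program whose size depends only on $N$.

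### 3.2. Estimation Performance

**Theorem 1.** *In a homogeneous network with $S<N/2$, if $\mathcal N$ is plausible at time $T$, then (7)–(9) are well defined for $t\le T$, and*

$$\sum_{t=1}^T\|x_t-\theta_t^{\mathcal N}\|^2\le2\sigma^2\,\frac{N-S}{N-2S}\,\ln\frac N{N-S}. \tag{10}$$

The guarantee holds for every data sequence, so the attacker may know the algorithm and all past and future noise. The next result shows that the leading factor of two is unavoidable.

**Theorem 2.** *In a homogeneous network with $S<N/2$, we have $V_{\rm b}=S/(N-2S)$ and $\rho<2$. For every integer $K\ge3$,*

$$\liminf_{S\to\infty}\ \inf_{N\ge KS,\ M\ge1}\rho\ \ge\ \frac{2(K-1)(K-2)}{K(K+1+2\ln K)}. \tag{11}$$

*In particular, $\rho\to2$ as $S\to\infty$ and $S/N\to0$.*

In this limit the estimator of Section 3.1 is asymptotically minimax among all causal estimators. Heterogeneous networks behave very differently.

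**Theorem 3.** *Every heterogeneous network satisfies $\rho\le2\ln\binom NS$. There is an absolute constant $c>0$ such that, for all $S\ge1$ and $N\ge(2S)^{18}$, some heterogeneous network with $M\le N$ satisfies $\rho\ge c\,S\ln N$.*

The estimator behind this upper bound enumerates subsets. The lower bounds in Theorems 2 and 3 hold even for randomized estimators that know $T$. They use nonstationary noise, and the following result shows that the loss does not recur when the noise bound is spread over time.

**Theorem 4.** *Split $\{1,\dots,T\}$ into $k$ known consecutive windows, and suppose $\mathcal N$ is plausible for the data of each window taken alone. Then some causal estimator has cost at most $(k+1)\sigma^2V_{\rm b}$ in a homogeneous network, and at most $\big(k-1+2\ln\binom NS\big)\sigma^2V_{\rm b}$ in a heterogeneous network.*

Repeating the same data in $k$ equal windows multiplies the squared radius of the enclosing ball by $k$. So even batch estimators have worst-case cost at least $k\sigma^2V_{\rm b}$ here. Theorem 4 yields a tracking guarantee under the noise model of [1].

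**Corollary 1.** *Consider a homogeneous network with $S<N/2$. Let the noise be zero mean, i.i.d. over time, and independent across sensors, with $\mathbb E\|w_n(t)\|^2\le\nu^2$ for a known $\nu>0$. For every $\delta>0$ there is a causal estimator such that, almost surely, for all parameter sequences and all attacks on at most $S$ sensors,*

$$\limsup_{T\to\infty}\Big(\frac1T\sum_{t=1}^T\|x_t-\theta_t^*\|^2\Big)^{1/2}\le\frac{\nu}{\sqrt{N-S}}\left(1+(1+\delta)\sqrt{\frac S{N-2S}}\right). \tag{12}$$

For any fixed attacked fraction below one half, the long-run mean square error is thus $O(\nu^2/N)$, however fast the parameter moves.

## 4. PERFORMANCE ANALYSIS

### 4.1. Upper Bounds

We analyze the gain rule in a form that serves all of the upper bounds. Let $z_i(t)$, $i=1,\dots,I$, be vector streams, and let $z_i^t$ stack stream $i$ up to time $t$. For $v\in\mathbb R^I$, write $z_v=\sum_iv_iz_i$.

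Let $\mathcal X_0\supseteq\dots\supseteq\mathcal X_T$ be nonempty compact convex sets, and let $X\mapsto p$ be a linear map from $\mathcal X_0$ to probability vectors in $\mathbb R^I$. For an affine function $A$ and $D(p)=\sum_ip_i\ln(Ip_i)$, define

$$\Phi_t(X)=A(X)+\sum_{\tau\le t}\|x_\tau-z_p(\tau)\|^2-2\lambda D(p). \tag{13}$$

Here $x_t=z_{p(t)}(t)$, where $p(t)$ is the image of a maximizer $X_t$ of $\Phi_{t-1}$ over $\mathcal X_t$.

**Lemma 1.** *Suppose that $\sum_ip_i(z_i^t-z_p^t)(z_i^t-z_p^t)^\top$ has norm at most $\lambda$ for all $1\le t\le T$ and $X\in\mathcal X_t$. Then $\Phi_t$ is concave on $\mathcal X_t$, and $\max_{\mathcal X_t}\Phi_t$ is nonincreasing in $t$.*

*Proof.* The function $\Phi_0$ is concave because $D$ is convex. For $t\ge1$, take a segment in $\mathcal X_t$ with image $q=p+\alpha v$, $0\le\alpha\le1$. Let $f(\alpha)$ be the value of $\Phi_t$ along it.

We have $\sum_iv_i=0$, and for $0<\alpha<1$ we have $q_i>0$ whenever $v_i\ne0$. For a unit vector $e$, Cauchy–Schwarz gives

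$$\langle e,z_v^t\rangle^2=\Big(\sum_iv_i\langle e,z_i^t-z_q^t\rangle\Big)^2\le\lambda\sum_{i:v_i\ne0}\frac{v_i^2}{q_i}. \tag{14}$$

Hence $f''(\alpha)=2\|z_v^t\|^2-2\lambda\sum_{i:v_i\neq0} v_i^2/q_i\le0$. Since $f$ is continuous on $[0,1]$, it is concave.

Now let the segment run from $X_t$ to an arbitrary $X\in\mathcal X_t$. Along it, $\Phi_t=\Phi_{t-1}+\alpha^2\|z_v(t)\|^2$ by the choice of $x_t$. Concavity and the optimality of $X_t$ give

$$f(1)-f(0)\le\frac{f(\alpha)-f(0)}\alpha\le\alpha\|z_v(t)\|^2. \tag{15}$$

Letting $\alpha\downarrow0$ yields $\Phi_t(X)\le\Phi_t(X_t)=\Phi_{t-1}(X_t)\le\max_{\mathcal X_{t-1}}\Phi_{t-1}$. □

Return to the sets (6)–(7), and let $Y_t$ have the sensor trajectories up to time $t$ as rows, so that $G_t=Y_tY_t^\top$. For symmetric $L$, the matrices $G_t^{1/2}LG_t^{1/2}$ and $Y_t^\top LY_t$ have the same nonzero eigenvalues. Thus (7) is equivalent to

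$$Y_t^\top\big(\operatorname{Diag}(p)-X\big)Y_t\preceq\sigma^2I. \tag{16}$$

Passing to principal submatrices shows that the sets $\mathcal X_t$ are nested. Moreover, $X^{\mathcal B}\in\mathcal X_t$ exactly when $\mathcal B$ is plausible at time $t$.

**Lemma 2.** *Let $X\in\mathcal X_t$ and $p=X\mathbf 1$. Put $C=Y_t^\top(X-pp^\top)Y_t$ and $\Sigma=Y_t^\top(\operatorname{Diag}(p)-pp^\top)Y_t$. Then $\operatorname{tr}C\le\sigma^2S/(N-2S)$ and $\|\Sigma\|\le\lambda$.*

*Proof.* Let $\Delta=X-pp^\top$. Cauchy–Schwarz gives $(u^\top X\mathbf 1)^2\le u^\top Xu$ for all $u$, so $\Delta\succeq0$ and $C\succeq0$. By (16), $\Sigma\preceq\sigma^2I+C$, and therefore

$$\|\Sigma\|\le\sigma^2+\operatorname{tr}C. \tag{17}$$

Both $\Delta$ and $\operatorname{Diag}(p)-pp^\top$ annihilate $\mathbf 1$, so we may translate the rows of $Y_t$ to make $Y_t^\top p=0$. If $p_n=0$, then $X_{nn}=0$ and row $n$ of $\Delta$ vanishes, so we may delete such indices.

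With $P=\operatorname{Diag}(p)$, we now have $\|P^{1/2}Y_tY_t^\top P^{1/2}\|=\|\Sigma\|$. Hence

$$\operatorname{tr}C\le\|\Sigma\|\operatorname{tr}(P^{-1/2}\Delta P^{-1/2})=\|\Sigma\|\sum_{n:p_n>0}\Big(\frac1m-p_n\Big)\le\frac Sm\|\Sigma\|.$$

Combining this with (17) gives $\|\Sigma\|\le\sigma^2m/(m-S)=\lambda$, and then $\operatorname{tr}C\le\sigma^2S/(m-S)$. □

*Proof of Theorem 1.* Each $\mathcal X_t$ with $t\le T$ contains $X^{\mathcal N}$, so the algorithm is well defined. Take $z_n=y_n$ and $A=0$. Then $\Phi_t=p^\top R_tp-2\lambda D(p)$, and Lemma 2 verifies the hypothesis of Lemma 1. In particular, (8) is a convex program.

Since $\Phi_0\le0$, Lemma 1 gives $\Phi_T(X^{\mathcal N})\le0$. This is (10), because $D(\mathbf 1_{\mathcal N}/m)=\ln(N/m)$. □

*Remark (inexact optimization).* Let $0<\gamma\le1$, and suppose $X_t$ is feasible and optimal to within $\gamma^2\lambda t^{-4}$. Inequality (14) at $\alpha=1/2$ gives $\|z_v(t)\|^2\le4\lambda$. The right side of (15) is then replaced by $4\lambda\alpha+\gamma^2\lambda t^{-4}/\alpha$. Taking $\alpha=\gamma/(2t^2)$ and summing over $t$ adds less than $7\gamma\lambda$ to (10).

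Such points can be found efficiently if the algorithm is run with $(1+\gamma)\sigma^2$ in place of $\sigma^2$. The set $\mathcal X_t$ then contains $(1-\beta)X^{\mathcal N}+\beta\mathcal X_0$, where $\beta=\min(1,\gamma\sigma^2/\operatorname{tr}G_t)$. Within its affine hull, $\mathcal X_0$ contains a ball of radius $N^{-3}$, because the average of all $X^{\mathcal B}$ has least eigenvalue $S/(mN(N-1))$. The ellipsoid method [18] therefore needs a number of iterations polynomial in $N$ and $\ln(2t/(\beta\gamma))$.

*Proof of the upper bound in Theorem 3.* Apply Lemma 1 to the $I=\binom NS$ streams $z_{\mathcal B}(t)=\theta_t^{\mathcal B}$. Let $\mathcal X_0$ be the probability simplex, let $p=X$ and $A=0$, and let $\mathcal X_t$ consist of the distributions supported on sets plausible at time $t$.

The trajectories of these sets lie in a ball of squared radius $\sigma^2V_{\rm b}$. Their covariance under any distribution thus has trace at most $\sigma^2V_{\rm b}$, and we may take $\lambda=\sigma^2V_{\rm b}$. Evaluating $\Phi_T\le0$ at the point mass on $\mathcal N$ bounds the cost by $2\sigma^2V_{\rm b}\ln\binom NS$. □

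*Proof of Theorem 4.* Define the *linearized cost* of a window to be $\operatorname{tr}(XR)$ in the homogeneous case, where $R$ is the matrix (9) accumulated over that window. In the heterogeneous case, define it to be $\sum_{\mathcal B}p_{\mathcal B}\sum_\tau\|x_\tau-\theta_\tau^{\mathcal B}\|^2$.

The linearized cost is linear in $X$, and it equals the true cost at the point representing $\mathcal N$. It exceeds the quadratic term of (13) by $\operatorname{tr}C$ in the first case, and by the trace of the covariance in the second. On the window's final feasible set, the excess is at most $\sigma^2V_{\rm b}$. In the homogeneous case this uses Lemma 2 and the value of $V_{\rm b}$, which is proved independently in Section 4.2.

In each window, apply Lemma 1 to that window's data. Retain all earlier constraints, and let $A$ be the sum of the linearized costs of the completed windows. The maximum of the potential starts at or below zero and does not increase within a window. It increases by at most $\sigma^2V_{\rm b}$ at each of the $k-1$ boundaries.

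Evaluating at $\mathcal N$ bounds the total cost by $(k-1)\sigma^2V_{\rm b}+2\lambda D(p)$. In the homogeneous case the last term is $2\lambda\ln(1+S/m)<2\sigma^2V_{\rm b}$. In the heterogeneous case it is $2\sigma^2V_{\rm b}\ln\binom NS$. □

*Proof of Corollary 1.* Fix $k$ with $(1+1/k)^{3/2}\le1+\delta$. For $j\ge0$, split $(k^22^j,k^22^{j+1}]$ into $k$ epochs, each consisting of $k$ windows of length $2^j$. In each epoch, restart the estimator of Theorem 4 with $\sigma^2=(1+1/k)2^j\nu^2/m$. Output zero for $t\le k^2$ and whenever the program is infeasible.

By the strong law of large numbers, almost surely, $t^{-1}\sum_{\tau\le t}w_n(\tau)^\top w_{n'}(\tau)$ tends to zero for $n\ne n'$, and to a limit at most $\nu^2$ for $n=n'$. The endpoints of each window are at most $2k^2$ times its length. On this event, therefore, $\mathcal N$ is plausible in every window of all but finitely many epochs.

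The cost of each such epoch is at most $(1+1/k)^2V_{\rm b}\nu^2/m$ times its length, and the epoch containing $T$ has length at most $T/k$. So the time average of (4) has limit superior at most $(1+1/k)^3V_{\rm b}\nu^2/m$. The time average of $\|\theta_t^{\mathcal N}-\theta_t^*\|^2$ has limit at most $\nu^2/m$. The triangle inequality gives (12). □

### 4.2. Lower Bound for Homogeneous Networks

The attack reveals the honest set gradually. The probability that a given sensor is honest performs a random walk, and the direction of each step is disclosed only after the FC has committed to its estimate. The difficulty is to keep the honest covariance small. The next lemma does this through an exact cancellation.

Fix $K\ge3$. Let $(k_j)$ be the Markov chain on $\{1,\dots,K\}$ that starts at $K-1$, is absorbed at $K$, and otherwise moves from $k$ to $k\pm1$ with probability $(k\pm1)/(2k)$. This is simple random walk conditioned to reach $K$ before $0$. Put $\zeta_j=(k_j-k_{j-1})/k_{j-1}$, and define

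$$\mu_J=\sum_{j=1}^J\mathbb E\zeta_j,\qquad r_J(\ell)=\sum_{j=1}^{J-|\ell|}\mathbb E[\zeta_j\zeta_{j+|\ell|}],\qquad v_J=\sum_{\ell\in\mathbb Z}|r_J(\ell)|.$$

**Lemma 3.** *As $J\to\infty$, we have $\mu_J\to2/K$, and $v_J$ tends to a positive limit that is at most $\dfrac2K\cdot\dfrac{K+1+2\ln K}{K-1}$.*

*Proof.* We have $|\zeta_j|\le1$, with $\zeta_j=0$ after absorption, and the absorption time has a finite second moment. By dominated convergence, we may compute with $J=\infty$.

For $a,k<K$, the expected number of visits to $k$ from $a$ is $k/a$ times the corresponding number for simple random walk killed at $\{0,K\}$. That is,

$$g(a,k)=\frac ka\cdot\frac{2\min(a,k)\,(K-\max(a,k))}K.$$

In particular, $g(K-1,k)=c_0k^2$ with $c_0=2/(K(K-1))$.

Given $k_{j-1}=k<K$, both $\zeta_j$ and $\zeta_j^2$ have mean $1/k^2$. Therefore $\mu_\infty=r_\infty(0)=c_0(K-1)=2/K$.

For $\ell\ge1$, the Markov property gives

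$$r_\infty(\ell)=\sum_{k=1}^{K-1}\varphi(k)\,\mathbb E_k\zeta_\ell,\qquad\varphi(k)=\sum_{j\ge1}\mathbb E\big[\zeta_j\mathbf 1\{k_j=k\}\big],$$

where $\mathbb E_k$ refers to the chain started at $k$. Transitions into $k$ from a neighbor $k'\in\{1,\dots,K-1\}$ contribute

$$c_0k'^2\cdot\frac k{2k'}\cdot\frac{k-k'}{k'}=\frac{c_0k}2(k-k')$$

to $\varphi(k)$. The two contributions cancel for $2\le k\le K-2$. Only $\varphi(1)=-c_0/2$ and $\varphi(K-1)=c_0(K-1)/2$ remain.

All the terms $\mathbb E_k\zeta_\ell$ are nonnegative. Their sums over $\ell$ are $2/K$ for $k=K-1$, and

$$\sum_{k'=1}^{K-1}\frac{g(1,k')}{k'^2}=2\sum_{k'=1}^{K-1}\Big(\frac1{k'}-\frac1K\Big)\le2\ln K$$

for $k=1$. Hence $v_\infty\le c_0(K-1)+2c_0\ln K+2c_0$, as claimed. □

*Proof of Theorem 2.*

**Batch value.** The center of the smallest ball containing finitely many points is a convex combination of those points that lie on its boundary. Take such weights $\pi_{\mathcal B}$ for the plausible trajectories, and set $X=\sum\pi_{\mathcal B}X^{\mathcal B}\in\mathcal X_T$. The squared radius equals $\operatorname{tr}C$, so Lemma 2 gives $V_{\rm b}\le S/(N-2S)$.

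For lower bounds it suffices to use one coordinate of the parameter. Let $T=1$. Let $S$ sensors report $a$, let $S$ report $-a$, and let the rest report $0$, where $a^2(S/m)(1-S/m)=\sigma^2$. Deleting either nonzero group leaves a plausible set, and the two means are $\pm\sigma\sqrt{S/(N-2S)}$. Thus $V_{\rm b}=S/(N-2S)$. Theorem 1 now gives $\rho\le2(m/S)\ln(1+S/m)<2$.

**A block of sensors.** Fix integers $L>J\ge1$, and let $T=L+J-1$. A block contains one sensor for each triple

$$(u,i,\omega)\in\{0,\dots,L-1\}\times\{1,\dots,K\}\times\{\pm1\}^J.$$

Given signs $\xi\in\{\pm1\}^T$, associate with this sensor a walk $k_0,\dots,k_J$. It starts at $K-1$, takes steps $\xi_{u+j}\omega_j$, and stops on reaching $0$ or $K$. At time $u+j$, for $1\le j\le J$, the sensor reports $\omega_j/k_{j-1}$ if $0<k_{j-1}<K$. In all other cases it reports zero. The sensor is declared honest if $i\le k_J$.

The reports up to time $t$ depend only on $\xi_1,\dots,\xi_{t-1}$.

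Fix $\xi$ and draw a sensor uniformly from the block. Its walk is a stopped simple random walk, so it is honest with probability $\mathbb Ek_J/K=(K-1)/K$. The block therefore has exactly $S_0=L2^J$ attacked sensors and $m_0=(K-1)S_0$ honest ones.

Conditioning on honesty reweights the law of the walk by $k_J/k_0$, which turns it into the chain of Lemma 3. The offset $u$ remains uniform and independent of the walk. The report at time $u+j$ equals $\xi_{u+j}\zeta_j$. Consequently, the honest mean at each time $J\le t\le L$ is $\xi_t\mu_J/L$.

For $f\in\mathbb R^T$, let $f'_t=\xi_tf_t$, extended by zero to all integers $t$. The honest second moment in direction $f$ is

$$\frac1L\sum_{u=0}^{L-1}\mathbb E\Big(\sum_{j=1}^Jf'_{u+j}\zeta_j\Big)^2\le\frac1L\sum_{t,t'}f'_tf'_{t'}\,r_J(t-t')\le\frac{v_J}L\|f\|^2. \tag{18}$$

The first inequality extends the sum to all $u\in\mathbb Z$.

**The network.** Suppose $S\ge S_0$ and $N\ge KS$. Use $n_0=\lfloor S/S_0\rfloor$ copies of the block, all with the same $\xi$. The remaining sensors report zero, and $S-n_0S_0$ of them are declared attacked. There are enough of them because $N-n_0KS_0\ge K(S-n_0S_0)$.

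Multiply all reports by $a$, where $a^2n_0m_0v_J/L=m\sigma^2$. Covariance is dominated by the second moment, so (18) makes the honest set plausible for every $\xi$. For $J\le t\le L$, the oracle estimate is $\xi_t\,an_0m_0\mu_J/(Lm)$.

Draw $\xi$ uniformly. Any causal estimate $x_t$ is independent of $\xi_t$, so the expected cost is at least

$$(L-J)\Big(\frac{an_0m_0\mu_J}{Lm}\Big)^2=\sigma^2\Big(1-\frac JL\Big)\frac{n_0S_0}m\cdot\frac{(K-1)\mu_J^2}{v_J}.$$

Divide by $\sigma^2V_{\rm b}$, and use $n_0S_0\ge S-S_0$ and $(N-2S)/m\ge(K-2)/(K-1)$. This gives

$$\rho\ge\Big(1-\frac JL\Big)\Big(1-\frac{S_0}S\Big)\frac{(K-2)\mu_J^2}{v_J}.$$

Let $S\to\infty$, then $L\to\infty$, then $J\to\infty$. Lemma 3 yields (11), whose right side tends to $2$ as $K\to\infty$. □

### 4.3. Lower Bound for Heterogeneous Networks

The construction describes $S$ growing pollution sources, each of which has silenced its local monitor. Aggregate measurements disclose their locations one bit at a time, always one step too late. The main task is to keep the batch problem easy for *every* attack on the same network.

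Let $N\ge(2S)^{18}$, and let $Q=2^k$ be the largest power of two with $Q^{18}\le N$. Then $Q>S$ and $k\ge\frac1{36}\log_2N$. Put

$$M=SQ^{16},\qquad T=16kS\ge\tfrac49S\log_2N.$$

Index $M$ sites by pairs $(i,\beta)$ with $1\le i\le S$ and $\beta\in\{0,1\}^{16k}$. Split each string $b\in\{0,1\}^T$ into $S$ blocks $b^1,\dots,b^S$. Let $e_b\in\mathbb R^M$ be the indicator of the $S$ sites $(i,b^i)$.

**Lemma 4.** *There exist $F_0\in\mathbb R^{4S\times M}$ and $\mathcal C\subseteq\{0,1\}^T$ with $|\mathcal C|\ge2^{T/2}$ such that:*

1. *$F_0e_b$ is the same for all $b\in\mathcal C$, and*
2. *every $2S$ columns of $F_0$ have rank at least $2S-17$.*

*Proof.* Draw the entries of $F_0$ independently and uniformly from $\{0,\dots,Q-1\}$. A vector in a given subspace of dimension at most $2S$ is determined by at most $2S$ of its coordinates. So a random column lies in that subspace with probability at most $Q^{-2S}$.

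If property 2 fails, there is an ordered list of $2S$ distinct columns whose last $18$ lie in the span of the others. This has probability at most $M^{2S}Q^{-36S}\le Q^{-2S}<1$. Fix a matrix with property 2.

The vector $F_0e_b$ takes at most $(SQ)^{4S}\le2^{T/2}$ values. Let $\mathcal C$ be the preimage of the most frequent one. □

Let $F_1\in\mathbb R^{T\times M}$ have, in column $(i,\beta)$, the string $\beta$ in block $i$ and zeros elsewhere. Then $F_1e_b=b$. Let $F_2$ be a $2S\times M$ Vandermonde matrix with distinct nodes, so that any $2S$ of its columns are independent. For $0<\kappa<1$, define

$$D_\kappa=\operatorname{Diag}(\kappa,\kappa^2,\dots,\kappa^T),\qquad F=\begin{bmatrix}F_0\\D_\kappa F_1\\\kappa^{T+1}F_2\end{bmatrix},\qquad h=F_1^\top D_\kappa\mathbf 1.$$

**Lemma 5.** *For all sufficiently small $\kappa$, every $\psi\in\mathbb R^M$ with at most $2S$ nonzero entries satisfies $(h^\top\psi)^2\le18\|F\psi\|^2$.*

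*Proof.* Restrict all matrices to a fixed set of $2S$ columns. Let $f_1,\dots,f_T$ be the rows of $F_1$, so that $h^\top\psi=\sum_t\kappa^tf_t\psi$. Call $t$ *new* if $f_t$ is outside the span of $f_1,\dots,f_{t-1}$ and the rows of $F_0$.

By Lemma 4, at most $17$ indices are new. Their terms are distinct entries of $F\psi$, so their sum is at most $\sqrt{17}\|F\psi\|$ in magnitude.

If $t$ is not new, expand $f_t$ in those earlier rows. This gives $|\kappa^tf_t\psi|\le c_1\kappa\|F\psi\|$, with $c_1$ independent of $\kappa$ and $\psi$. Hence $|h^\top\psi|\le(\sqrt{17}+c_1T\kappa)\|F\psi\|$. There are finitely many column sets, so the claim follows. □

*Proof of the lower bound in Theorem 3.* Normalize $m\sigma^2=1$. We choose $\kappa$ small, then $\Lambda$ large, then $\delta>0$ small.

**The network.** We first describe the sensors in terms of a field $\psi\in\mathbb R^M$.

- Each site has one *local* sensor, which measures $\Lambda$ times the field at that site.
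- Each row $f$ of $F$ has $4S$ *aggregate* sensors, which measure $f\psi/\sqrt{4S}$.

This uses $M+4S(6S+T)\le Q^{17}+88Q^3\le N$ sensors. Any remaining sensors measure the first row of $F_0$. The parameter is $\theta=\Gamma\psi$, where $\Gamma=(hh^\top+\delta I)^{1/2}$. This determines the rows $H_n$.

**Batch cost.** Let $\mathcal D$ omit at most $2S$ sensors. Choose a set $\mathcal J$ of $2S$ sites that includes those of the omitted local sensors, and let $\Pi$ be the coordinate projection onto the other sites. In the coordinates $\psi$, the Gram matrix of the rows in $\mathcal D$ dominates

$$\Lambda^2\Pi+\tfrac12F^\top F.$$

This matrix is positive definite, because the columns $F_{\mathcal J}$ are independent. So the network is $2S$-sparse observable.

As $\Lambda\to\infty$, its inverse tends to $2(F_{\mathcal J}^\top F_{\mathcal J})^{-1}$ on the block $\mathcal J$, and to zero elsewhere. By Lemma 5, the quadratic form of this limit at $h$ is at most $36$. For large $\Lambda$ and small $\delta$, we therefore have

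$$\operatorname{tr}\big[(H_{\mathcal D}^\top H_{\mathcal D})^{-1}\big]\le\operatorname{tr}\Big[(hh^\top+\delta I)\big(\Lambda^2\Pi+\tfrac12F^\top F\big)^{-1}\Big]\le40 \tag{19}$$

for all such $\mathcal D$. By (5), reporting $\theta^{\mathcal B}$ for any plausible $\mathcal B$ gives $\sigma^2V_{\rm b}\le160$.

**The attack.** Draw $b$ uniformly from $\mathcal C$, and let $\psi_t=\frac12\kappa^{-t}e_b$ for $t\le T$. Attack the $S$ local sensors on the support of $e_b$. At time $t$, the reports are as follows.

- All local sensors report zero, which is the exact value for the honest ones.
- Sensors for rows of $F_0$ report exact values. These do not depend on $b$.
- Sensors for row $j$ of $D_\kappa F_1$ report the exact value $\frac12\kappa^{j-t}b_j/\sqrt{4S}$ if $j<t$, and zero otherwise.
- Sensors for rows of $F_2$ report zero.

Thus the data up to time $t$ depend only on $b_{<t}=(b_1,\dots,b_{t-1})$.

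Replicating a row $4S$ times with gain $1/\sqrt{4S}$ preserves the spectral norm. So $\|W\|$ equals the norm of the matrix whose column $t$ consists of the entries $-\frac12\kappa^{j-t}b_j\mathbf 1\{j\ge t\}$, $j\le T$, followed by $-\frac12\kappa^{T+1-t}F_2e_b$. As $\kappa\to0$, this matrix tends to $-\frac12\operatorname{Diag}(b)$ padded with zero rows. For small $\kappa$, then, $\|W\|\le1$ for every $b$, and the honest set is plausible.

**Causal cost.** The binary entropy of a probability $q$, in bits, is at most $2\sqrt{q(1-q)}$. The chain rule for entropy and Cauchy–Schwarz give

$$\frac T2\le\log_2|\mathcal C|\le2\sum_t\mathbb E\sqrt{\operatorname{Var}(b_t\mid b_{<t})}\le2\Big(T\sum_t\mathbb E\operatorname{Var}(b_t\mid b_{<t})\Big)^{1/2}.$$

Hence $\sum_t\mathbb E\operatorname{Var}(b_t\mid b_{<t})\ge T/16$.

Now $h^\top\psi_t=\frac12\sum_j\kappa^{j-t}b_j$. This is a function of $b_{<t}$, plus $b_t/2$, plus a term that vanishes uniformly as $\kappa\to0$. Also, $\|x_t-\theta_t^*\|\ge|h^\top\Gamma^{-1}x_t-h^\top\psi_t|$. For small $\kappa$, every causal estimator therefore satisfies

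$$\mathbb E\sum_t\|x_t-\theta_t^*\|^2\ge\sum_t\mathbb E\operatorname{Var}(h^\top\psi_t\mid b_{<t})\ge\frac T{80}.$$

By (19) and $\|W\|\le1$, the oracle satisfies $\sum_t\|\theta_t^{\mathcal N}-\theta_t^*\|^2\le40$. The inequality $\|u\|^2\ge\frac12\|u+v\|^2-\|v\|^2$ then gives $\sigma^2V_{\rm c}\ge T/160-40$. Finally,

$$\rho\ge\max\Big(1,\ \frac T{25600}-\frac14\Big)\ge\frac T{32000}\ge\frac{S\log_2N}{72000}.\qquad\square$$

## 5. NUMERICAL EXAMPLES

The numbers in this section are evaluations of the proved bounds, not simulations. Consider the homogeneous ozone monitoring network of [1], with $N=50$ devices. Costs are in units of $\sigma^2$ and hold for every horizon.

| Attacked devices $S$ | Batch cost $V_{\rm b}$ | Recursive cost (10), at most | Price $\rho$, at most |
|---|---|---|---|
| 5 | 0.125 | 0.238 | 1.90 |
| 15 | 0.750 | 1.249 | 1.67 |
| 24 | 12 | 17.01 | 1.42 |

Suppose $S=15$ and the noise is i.i.d. with standard deviation 5 parts per billion (ppb). The oracle average has a root mean square error of about 0.85 ppb. Corollary 1 gives a long-run error below 1.6 ppb for every concentration profile and every attack.

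In sufficiently large networks, the penalty for causality is already visible at moderate attack levels. By (10) and (11), the price lies between 1.26 and 1.95 when 5% of the devices are attacked. It lies between 1.76 and 1.99 at 1%, and between 1.96 and 2 at 0.1%.

## 6. CONCLUSION

We compared real-time and batch estimation of an arbitrarily varying parameter, under a fixed attacked minority and a known empirical covariance bound. For homogeneous sensors, causality costs less than a factor of two in squared error, and no smaller constant holds in general. For heterogeneous sensors with $N\ge(2S)^{18}$, the worst-case factor is of order $S\ln N$, which is the order of the number of bits needed to name the attacked set. In both cases the loss is incurred only once when the noise bound holds window by window.

Several questions remain. We have not found the exact homogeneous price at a fixed attacked fraction. Our heterogeneous example uses widely different measurement gains, and it would be useful to characterize the sensing matrices that have a bounded price. It is also open whether devices on a peer-to-peer network can attain the factor of two without each solving the FC's program.

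## 7. REFERENCES

[1] Y. Chen, S. Kar, and J. M. F. Moura, "Secure analytics and resilient inference for the Internet of Things," in *Proc. IEEE ICASSP*, 2019.

[2] Y. Chen, S. Kar, and J. M. F. Moura, "Resilient distributed parameter estimation with heterogeneous data," arXiv:1812.08902.

[3] Y. Chen, S. Kar, and J. M. F. Moura, "Resilient distributed field estimation," arXiv:1904.08787.

[4] H. Fawzi, P. Tabuada, and S. Diggavi, "Secure estimation and control for cyber-physical systems under adversarial attacks," *IEEE Trans. Autom. Control*, vol. 59, no. 6, pp. 1454–1467, 2014.

[5] S. Mishra, Y. Shoukry, N. Karamchandani, S. Diggavi, and P. Tabuada, "Secure state estimation against sensor attacks in the presence of noise," arXiv:1510.02462.

[6] Y. Nakahira and Y. Mo, "Attack-resilient $H_2$, $H_\infty$, and $\ell_1$ state estimator," arXiv:1803.07053.

[7] D. M. Kane, I. Diakonikolas, H. Xiao, and S. Liu, "Online robust mean estimation," arXiv:2310.15932.

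[8] H. Chen, D. N. Sridharan, and D. Steurer, "Outlier-robust mean estimation near the breakdown point via sum-of-squares," arXiv:2411.14305.

[9] Y. Allouah, R. Guerraoui, and J. Stephan, "Towards trustworthy federated learning with untrusted participants," in *Proc. ICML*, 2025.

[10] Y. Allouah, S. Farhadkhani, R. Guerraoui, N. Gupta, R. Pinot, and J. Stephan, "Fixing by mixing: A recipe for optimal Byzantine ML under heterogeneity," in *Proc. AISTATS*, 2023.

[11] D. J. Foster, Y. Han, J. Qian, and A. Rakhlin, "Online estimation via offline estimation: An information-theoretic framework," in *Proc. NeurIPS*, 2024.

[12] T. Başar and P. Bernhard, *$H^\infty$-Optimal Control and Related Minimax Design Problems*, 2nd ed., Birkhäuser, 1995.

[13] P. K. Kothari, J. Steinhardt, and D. Steurer, "Robust moment estimation and improved clustering via sum of squares," in *Proc. ACM STOC*, 2018.

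[14] R. Eldan, "Thin shell implies spectral gap up to polylog via a stochastic localization scheme," *Geom. Funct. Anal.*, vol. 23, pp. 532–569, 2013.

[15] D. Guo, S. Shamai, and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 51, no. 4, pp. 1261–1282, 2005.

[16] I. Dumer, D. Micciancio, and M. Sudan, "Hardness of approximating the minimum distance of a linear code," *IEEE Trans. Inf. Theory*, vol. 49, no. 1, pp. 22–37, 2003.

[17] V. Bhattiprolu and E. Lee, "Inapproximability of sparsest vector in a real subspace," arXiv preprint, 2024.

[18] S. Bubeck, "Convex optimization: Algorithms and complexity," *Found. Trends Mach. Learn.*, vol. 8, no. 3–4, pp. 231–357, 2015.
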